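\documentclass[twocolumn]{autart}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{Periodic updates give the best margin for the positive stabilization of a pure diffusion system by a zero-order hold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rod that is controlled through the flux at one end and insulated at the other can be stabilized, with a nonnegative state, at any rate below $\pi^2/4$ in normalized units. This paper determines the best rate when the input is piecewise constant. For every $h>0$, the root $\alpha_*(h)$ of an explicit scalar equation bounds the decay rate of every nonzero nonnegative trajectory whose input is updated at most once per $h$ time units on average. The bound holds however the update times and input values are chosen. It is attained, for all nonnegative initial states, by a linear periodic feedback. This feedback uses an infinite-dimensional observer that starts from zero and receives only samples of the state at the insulated end. Hence event-triggered updates cannot improve the margin. As $h\to0$, the loss $\pi^2/4-\alpha_*(h)$ equals $\frac{1}{16}\pi^{5/2}\zeta(3/2)\,h^{3/2}+O(h^2)$.
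\end{abstract}

\end{frontmatter}

\section{Introduction}
The state of a positive system stands for a quantity, such as a concentration, that a controller must never drive below zero; see \cite{Farina2000} and \cite{Batkai2017} for the finite- and infinite-dimensional theories. In a diffusion process this requirement limits the speed of stabilization, because material can be withdrawn only after it has reached the actuator.

Building on \cite{Dehaye2016}, Piengeon and Winkin \cite{PW2026} computed this limit for a rod of length $L$ and diffusivity $D_a$, with flux control at one end and a sensor at the other. Their proportional boundary feedback, like their positive observer, achieves a margin $\alpha$ if, and only if, $\alpha<\pi^2D_a/(4L^2)$, and they find the least gain that does so. No other input exceeds this threshold, since a nonnegative trajectory dominates the one with zero boundary value. Comparison arguments of this kind underlie the minimal-time results of \cite{Loheac2017} and \cite{Pighin2018}. However, the inputs of \cite{PW2026} vary continuously in time, whereas a digital implementation holds the input constant between updates. Sampling and holding the proportional law destroys positivity for every period (Remark~\ref{rem:problem}).

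Sampled-data and event-triggered stabilization of parabolic equations are well developed when the state is unconstrained; see e.g. \cite{Fridman2012}, \cite{Karafyllis2018} and \cite{Espitia2021}. A sampled-data design that respects a temperature constraint is given in \cite{Koga2021} for the Stefan problem, where the actuator supplies heat. These works give sufficient conditions for particular controllers. For scalar stochastic systems, event-triggered control is known to outperform periodic control at the same average frequency \cite{Astrom2002}. We know of no result that gives the update frequency needed for the positive stabilization of a diffusion system, or that decides whether irregular updates help.

The purpose of this paper is to settle both questions for the system of \cite{PW2026}. Take $L=D_a=1$ and let $\alpha_*(h)$ be the root in $(0,\pi^2)$ of
\begin{equation}\label{eq:main}
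\sum_{k\geq1}\frac{2}{k^2\pi^2}\,
\frac{(e^{\alpha h}-1)(e^{k^2\pi^2h}-1)}{e^{k^2\pi^2h}-e^{\alpha h}}=h .
\end{equation}
The contributions are as follows. First, for a parabolic initial profile, we consider the least mass that a nonnegative trajectory can have at time $T$ after $N$ hold intervals of arbitrary lengths. For all $T$ and $N$, it lies between $(2/\pi^2)e^{-T\alpha_*(T/N)}$ and $e^{-T\alpha_*(T/N)}$ (Theorem~\ref{thm:bound}). It follows that no nonzero nonnegative trajectory with average update frequency at most $1/h$ decays at a rate above $\alpha_*(h)$. Second, an explicit periodic observer-based feedback, started from a zero estimate, attains this rate (Theorem~\ref{thm:feedback}). Together these results give the least update frequency for every margin (Theorem~\ref{thm:U}). Third, the loss of margin is of order $h^{3/2}$, with an explicit constant (Proposition~\ref{prop:asympt}). For the finite difference model of \cite{PW2026}, at any fixed order and with a parabolic initial profile, it is of order $h^2$ instead (Proposition~\ref{prop:discr}).

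The number $e^{-h\alpha_*(h)}$ is a zero of the sampled transfer function from the input to the state at the actuator, and our extremal input is the classical output deadbeat input; see \cite{Astrom1984} on zeros of sampled systems. The main new step is a convexity argument showing that no irregular schedule gets past this zero. We also use the total positivity of the heat kernel \cite{Karlin1959b}. The idea of feeding back a lower estimate of the state appears in \cite{Ohlin2026} and in \cite[Section 5.2]{PW2026}.

Section~\ref{sec:model} states the model and the problem. Sections~\ref{sec:bound}, \ref{sec:observer} and \ref{sec:feedback} contain the lower bound, the observer and the optimal feedback, respectively. Section~\ref{sec:discr} treats the discretized system and Section~\ref{sec:conclusion} concludes. One computation is deferred to the Appendix.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $\mathrm L^2(0,1)$, a star denotes the adjoint of an operator, and inequalities between functions are pointwise. The constant function $1$ and the all-ones vector are written $\mathbf 1$. The mass of $g$ is $m(g):=\langle g,\mathbf 1\rangle$, and $\zeta$ is the Riemann zeta function.

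\section{Model description}\label{sec:model}
\subsection{Diffusion system}
After rescaling space and time, the system of \cite{PW2026} reads
\begin{equation}\label{eq:pde}
\begin{aligned}
&\partial_tx=\partial_z^2x,\qquad z\in[0,1],\ t>0,\\
&\partial_zx(0,t)+u(t)=0,\qquad \partial_zx(1,t)=0,
\end{aligned}
\end{equation}
with initial state $x_0\in\mathrm L^2(0,1)$ and output $y(t)=x(1,t)$. We write $x(t)$ for $x(\cdot,t)$. In the original units, $\alpha_*(h)$ becomes $D_aL^{-2}\alpha_*(D_aL^{-2}h)$.

For $k\geq1$, set $\lambda_k:=k^2\pi^2$ and $q_k:=2/\lambda_k$, so that $\sum_kq_k=1/3$. The uncontrolled system generates a contraction semigroup $(P_t)_{t\geq0}$ with the strictly positive kernel
\[
p_t(z,\xi)=1+2\sum_{k\geq1}e^{-\lambda_kt}\cos(k\pi z)\cos(k\pi\xi).
\]
The step response is
\[
s_t(z):=\int_0^t\!p_\tau(z,0)\,\mathrm d\tau
=t+\sum_{k\geq1}q_k(1-e^{-\lambda_kt})\cos(k\pi z).
\]
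For $t>0$ it satisfies $s_t''=p_t(\cdot,0)$, $s_t'(0)=-1$ and $s_t'(1)=0$. Its boundary value $S(t):=s_t(0)$ is increasing and concave. If the input is held at the value $-c$, the trajectory starting from $g$ is
\begin{equation}\label{eq:step}
x(t)=P_tg-c\,s_t .
\end{equation}
We use the coordinates $w_k(g):=-\lambda_k\langle g,\cos(k\pi\cdot)\rangle$, in which
\begin{equation}\label{eq:series}
g(z)=m(g)-\sum_{k\geq1}q_kw_k(g)\cos(k\pi z).
\end{equation}
Then \eqref{eq:step} becomes
\begin{equation}\label{eq:modal}
\begin{aligned}
m(x(t))&=m(g)-ct,\\
w_k(x(t))&=e^{-\lambda_kt}w_k(g)+(1-e^{-\lambda_kt})c .
\end{aligned}
\end{equation}
The parabolic profile $\phi(z):=z-z^2/2$ has $w_k(\phi)=1$ for all $k$.

Next, set $\mu_j:=(j-\frac12)^2\pi^2$ and $\psi_j(z):=\sin(\sqrt{\mu_j}z)$. The positive semigroup obtained by imposing $x(0,t)=0$ in place of the flux condition is
\[
R_tg:=2\sum_{j\geq1}e^{-\mu_jt}\langle g,\psi_j\rangle\psi_j ,
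\]
and its norm is $e^{-\mu_1t}$, with $\mu_1=\pi^2/4$.

Two classical facts will be needed. The first is the maximum principle: if $x_0\geq0$ and $x(0,t)\geq0$ on $(0,T]$, then
\begin{equation}\label{eq:max}
x(t)\geq R_tx_0\geq0,\qquad t\in[0,T].
\end{equation}
The second is the theorem of Karlin and McGregor \cite{Karlin1959b}. Applied to reflected Brownian motion, it states that $\det[p_t(z_i,\xi_j)]_{i,j=1}^2\geq0$ whenever $z_1\leq z_2$ and $\xi_1\leq\xi_2$. Taking $z_1=\xi_1=0$ gives
\begin{equation}\label{eq:KM}
p_t(z,\xi)\geq r_t(z)\,p_t(0,\xi),\qquad r_t(z):=\frac{p_t(z,0)}{p_t(0,0)} .
\end{equation}

\subsection{Held inputs}
A \emph{held input} consists of update times $0=t_0<t_1<\cdots$, tending to infinity, and of a function $u$ that is constant on each $[t_{i-1},t_i)$. Its values may have any sign and size. Its \emph{frequency} is
\[
\nu:=\liminf_{t\to\infty}\frac{N(t)}{t},\qquad N(t):=\#\{i\geq0:t_i<t\}.
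\]
The \emph{decay rate} of a trajectory is $-\limsup_{t\to\infty}t^{-1}\log\|x(t)\|$. For $\alpha>0$ and a nonzero $x_0\geq0$, consider the following problem $\mathbf U_\alpha$ over held inputs of finite frequency:
\begin{subequations}\label{eq:U}
\begin{align}
\min\quad&\nu,\\
\text{s.t.}\quad&x(t)\geq0\ \text{ for all }t\geq0,\label{eq:Upos}\\
&x\text{ has decay rate at least }\alpha .
\end{align}
\end{subequations}
It is the counterpart of the problem $\mathbf S_\alpha$ of \cite{PW2026}, with the update frequency as the cost in place of the gain.

\begin{rem}\label{rem:problem}
$\alpha$) The input in $\mathbf U_\alpha$ is chosen with full knowledge of $x_0$. A lower bound on $\nu$ therefore applies to every controller acting through a zero-order hold, including nonlinear, adaptive and event-triggered ones.\\
$\beta$) Without \eqref{eq:Upos}, every margin can be achieved with every period $h$. Indeed, the eigenvalues of $P_h$ are simple and no cosine coefficient of $s_h$ vanishes, so any finite number of them can be moved to zero by sampled state feedback.\\
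$\gamma$) Suppose that the law $u=\kappa x(0,\cdot)$ of \cite{PW2026}, with $\kappa<0$, is sampled and held with period $h$. Take a continuous $x_0\geq0$ with $x_0(0)=1$ and $m(x_0)<|\kappa|h$. Then $m(x(h))<0$, so positivity is lost.
\end{rem}

\section{A lower bound for arbitrary update times}\label{sec:bound}
\subsection{Extremal trajectories}
Given a state $g$ and a duration $h>0$, exactly one constant input $-c$ yields $x(0,h)=0$, namely the one with $c=(P_hg)(0)/S(h)$. We call it the \emph{zeroing input}. It leads to the state
\[
Z_hg:=P_hg-\frac{(P_hg)(0)}{S(h)}\,s_h .
\]
By \eqref{eq:step}, an arbitrary constant input leads to
\begin{equation}\label{eq:compare}
x(h)=Z_hg+\frac{x(0,h)}{S(h)}\,s_h .
\end{equation}

\begin{lem}\label{lem:positive}
For each $z$, the functions $t\mapsto r_t(z)$ and $t\mapsto s_t(z)/S(t)$ are nondecreasing. Moreover, $Z_h$ and $Z_h^*$ are positive operators for all $h>0$.
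\end{lem}
\begin{pf}
Multiplying \eqref{eq:KM} by $p_\tau(\xi,0)$ and integrating in $\xi$ gives $r_{t+\tau}(z)\geq r_t(z)$. The ratio $s_t(z)/S(t)$ is the mean of $r_\tau(z)$ over $\tau\in(0,t)$ for the weight $p_\tau(0,0)$. It is therefore nondecreasing in $t$ and at most $r_t(z)$. By \eqref{eq:KM}, the kernel $p_h(z,\xi)-p_h(0,\xi)s_h(z)/S(h)$ of $Z_h$ is nonnegative.\qed
\end{pf}

By \eqref{eq:compare} and Lemma~\ref{lem:positive}, zeroing inputs produce the least admissible state at each update time of a given schedule. We now show that, for concave profiles, they also keep the state nonnegative between updates and decrease in magnitude. Let
\[
\mathcal K:=\{g\in\mathrm H^2(0,1):g(0)\geq0,\ g'(1)=0,\ g''\leq0\}.
\]
The elements of $\mathcal K$ are nonnegative and nondecreasing.

\begin{lem}\label{lem:concave}
Let $g\in\mathcal K$, $v:=-g''$ and $h>0$, and let $-c$ be the zeroing input. Then the trajectory \eqref{eq:step} is nonnegative on $[0,h]$, $Z_hg\in\mathcal K$, $(Z_hg)'(0)=c$, and
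\begin{equation}\label{eq:curv}
-(Z_hg)''=Z_h^*v+\frac{g(0)}{S(h)}\,p_h(\cdot,0).
\end{equation}
If $g(0)=0$, then $c\leq g'(0)$.
\end{lem}
\begin{pf}
Two integrations by parts give $(P_tg)''=g'(0)p_t(\cdot,0)-P_tv$. Hence, with $a:=g'(0)-c$,
\begin{equation}\label{eq:xt}
\partial_tx=\partial_z^2x=a\,p_t(\cdot,0)-P_tv .
\end{equation}
Integrating in time at $z=0$ yields
\[
x(0,t)=g(0)+aS(t)-\langle s_t,v\rangle .
\]
Since $x(0,h)=0$, we get $a=(\langle s_h,v\rangle-g(0))/S(h)$. In particular, $a\geq0$ if $g(0)=0$. Substituting this value of $a$,
\begin{align*}
x(0,t)={}&g(0)\Big(1-\frac{S(t)}{S(h)}\Big)\\
&+S(t)\Big\langle\frac{s_h}{S(h)}-\frac{s_t}{S(t)},v\Big\rangle .
\end{align*}
This is nonnegative on $(0,h]$ by Lemma~\ref{lem:positive}, so \eqref{eq:max} applies. Identity \eqref{eq:curv} is \eqref{eq:xt} at $t=h$, because $Z_h^*v=P_hv-p_h(\cdot,0)\langle s_h,v\rangle/S(h)$. Its right-hand side is nonnegative by Lemma~\ref{lem:positive}. The remaining claims are the boundary conditions at time $h$.\qed
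\end{pf}

\subsection{The margin function}
For $0\leq d<l$, define
\[
F(d,l):=\frac{(e^d-1)(e^l-1)}{e^l-e^d},
\]
so that \eqref{eq:main} reads $\sum_kq_kF(\alpha h,\lambda_kh)=h$. We will use the partial fraction expansion
\begin{equation}\label{eq:cot}
\omega(\alpha):=\sqrt\alpha\cot\sqrt\alpha=1-\sum_{k\geq1}\frac{2\alpha}{\lambda_k-\alpha}.
\end{equation}

\begin{lem}\label{lem:F}
$\alpha$) The function $F$ is strictly increasing in $d$ and jointly convex in $(d,l)$.\\
$\beta$) For each $h>0$, equation \eqref{eq:main} has a unique root $\alpha_*(h)$ in $(0,\pi^2)$. The function $\alpha_*$ is continuous and strictly decreasing, and $\alpha_*(h)<\pi^2/4$.
\end{lem}
\begin{pf}
$\alpha$) We have $F(0,l)=0$ and, for $d>0$,
\begin{equation}\label{eq:invF}
\frac1{F(d,l)}=\frac1{e^d-1}-\frac1{e^l-1}=\int_d^l\frac{\mathrm d\theta}{4\sinh^2(\theta/2)} .
\end{equation}
So $F$ increases in $d$ and decreases in $l$. For convexity, pass to the linear coordinates $(d,b)$, with $b:=l-d$, and put $\beta:=1/(e^b-1)$. Then
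\[
F=e^d-1+2(\cosh d-1)\beta,\qquad \frac{\mathrm d\beta}{\mathrm db}=-\beta(1+\beta).
\]
In these coordinates the second derivatives are
\begin{align*}
F_{dd}&=e^d+2\beta\cosh d>0,\\
F_{db}&=-2\beta(1+\beta)\sinh d,\\
F_{bb}&=2\beta(1+\beta)(1+2\beta)(\cosh d-1).
\end{align*}
The Hessian determinant is the product of $2\beta(1+\beta)(\cosh d-1)$ and
\[
e^d+2\beta(e^d-1)+2\beta^2(\cosh d-1).
\]
Both factors are nonnegative, so $F$ is convex.

$\beta$) Let $\Phi(\alpha,h):=h^{-1}\sum_kq_kF(\alpha h,\lambda_kh)$. Since $F$ decreases in $l$, the series converges locally uniformly on $[0,\pi^2)\times(0,\infty)$. For fixed $h$, $\Phi$ increases strictly from $0$ to $\infty$. By \eqref{eq:invF},
\begin{equation}\label{eq:hF}
\frac h{F(\alpha h,\lambda h)}=\int_\alpha^\lambda\frac{h^2\,\mathrm d\theta}{4\sinh^2(\theta h/2)} .
\end{equation}
This is strictly decreasing in $h$ and smaller than $1/\alpha-1/\lambda$. Hence, for $\alpha>0$, $\Phi$ is strictly increasing in $h$ and $\Phi(\alpha,h)>1-\omega(\alpha)$. So $\Phi=1$ has a unique root, which is continuous and strictly decreasing in $h$. It satisfies $\omega(\alpha_*(h))>0$, that is, $\alpha_*(h)<\pi^2/4$.\qed
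\end{pf}

\begin{lem}\label{lem:decay}
Let $h>0$ and $\rho:=e^{-h\alpha_*(h)}$. Then $0\leq Z_h^N\mathbf 1\leq2\rho^N$ for all $N\geq0$.
\end{lem}
\begin{pf}
Write $\alpha=\alpha_*(h)$ and set
\[
\varepsilon_k:=\frac{1-\rho}{e^{(\lambda_k-\alpha)h}-1},\qquad\text{so that}\quad 0<\varepsilon_k\leq\frac{\alpha}{\lambda_k-\alpha}.
\]
Consider the profile
\[
g_*(z):=\phi(z)+\sum_{k\geq1}q_k\varepsilon_k(1-\cos(k\pi z)).
\]
It satisfies $g_*(0)=0$, $g_*'(0)=1$, $g_*'(1)=0$ and $g_*(1)\geq1/2$. By \eqref{eq:cot},
\[
v_*:=-g_*''=1-2\sum_{k\geq1}\varepsilon_k\cos(k\pi\cdot)\geq\omega(\alpha)>0,
\]
so $g_*\in\mathcal K$. Its coordinates are
\[
w_k(g_*)=1+\varepsilon_k=\frac{\rho(1-e^{-\lambda_kh})}{\rho-e^{-\lambda_kh}}=\frac{\rho F(\alpha h,\lambda_kh)}{1-\rho}.
\]
Thus \eqref{eq:series} at $z=0$ and \eqref{eq:main} give $m(g_*)=\rho h/(1-\rho)$. By \eqref{eq:modal}, the input $-\rho$ steers $g_*$ to $\rho g_*$ in time $h$. It is therefore the zeroing input, and $Z_hg_*=\rho g_*$. By \eqref{eq:curv}, $Z_h^*v_*=\rho v_*$.

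Now $g:=Z_h^N\mathbf 1$ belongs to $\mathcal K$ by Lemma~\ref{lem:concave}, so $zg(1)\leq g(z)\leq g(1)$. Since $\int_0^1zv_*\,\mathrm dz=g_*(1)\geq1/2$ and $m(v_*)=1$, we obtain
\[
g(1)/2\leq\langle g,v_*\rangle=\langle\mathbf 1,(Z_h^*)^Nv_*\rangle=\rho^N ,
\]
which proves the claim.\qed
\end{pf}

The following expansions are proved in the Appendix.

\begin{prop}\label{prop:asympt}
Let $C_0:=\pi^{5/2}\zeta(3/2)/16\approx2.856$. Then
\begin{align*}
\alpha_*(h)&=\pi^2/4-C_0h^{3/2}+O(h^2),&&h\to0,\\
h\alpha_*(h)&=\log(1+3h)+O(e^{-3\pi^2h/4}),&&h\to\infty.
\end{align*}
In particular, $\alpha_*$ maps $(0,\infty)$ onto $(0,\pi^2/4)$.
\end{prop}

\subsection{Optimality of equal hold intervals}
We can now prove the central estimate. Its first part uses the state constraint only at the actuator and only at the ends of the hold intervals.

\begin{thm}\label{thm:bound}
Let $T>0$ and $N\geq1$.\\
$\alpha$) Let $0=t_0<\cdots<t_N=T$ and let $u$ be constant on each $[t_{i-1},t_i)$. Assume that $x_0\geq\delta\phi$ for some $\delta>0$, and that $x(0,t_i)\geq0$ for $i=1,\dots,N$. Then
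\[
m(x(T))\geq\frac{2\delta}{\pi^2}\,e^{-T\alpha_*(T/N)} .
\]
$\beta$) For $x_0=\phi$, the zeroing inputs on $N$ intervals of equal length yield a nonnegative trajectory with
\[
m(x(T))\leq e^{-T\alpha_*(T/N)} .
\]
\end{thm}
\begin{pf}
Part $\beta$) follows from Lemmas~\ref{lem:positive}, \ref{lem:concave} and \ref{lem:decay}, since $\phi\in\mathcal K$ and $\phi\leq1/2$.

For $\alpha$), we may take $\delta=1$. Put $h:=T/N$, $h_i:=t_i-t_{i-1}$, $g_0:=\phi$ and $g_i:=Z_{h_i}g_{i-1}$. By \eqref{eq:compare}, Lemma~\ref{lem:positive} and induction, $x(t_i)\geq g_i$ for all $i$. It suffices to bound $m(g_N)$ from below.

Let $-c_i$ be the zeroing input on the $i$-th interval, and let $c_0:=\phi'(0)=1$. By Lemma~\ref{lem:concave}, $g_i\in\mathcal K$, $g_i'(0)=c_i$ and $c_i\leq c_{i-1}$. If $c_{i-1}>0$, then $g_{i-1}$ is nonnegative and nonzero, and so $c_i>0$. Hence
\[
1=c_0\geq c_1\geq\cdots\geq c_N>0 .
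\]
Solving \eqref{eq:modal} for $w_{k,i}:=w_k(g_i)$, with $w_{k,0}=1$, gives
\[
w_{k,i}=c_i+\sum_{j=1}^i(c_{j-1}-c_j)e^{-\lambda_k(t_i-t_{j-1})}.
\]
Consequently,
\begin{equation}\label{eq:order}
0<c_i\leq w_{k,i}\leq w_{1,i}\qquad\text{for all }k\geq1.
\end{equation}

Define $d_{k,i}:=\log(w_{k,i-1}/w_{k,i})$. By \eqref{eq:modal},
\[
(1-e^{-\lambda_kh_i})c_i=(e^{-d_{k,i}}-e^{-\lambda_kh_i})w_{k,i-1}.
\]
As $0<c_i\leq w_{k,i-1}$, this implies $0\leq d_{k,i}<\lambda_kh_i$ and
\[
w_{k,i-1}-w_{k,i}=c_iF(d_{k,i},\lambda_kh_i).
\]
Since $g_i(0)=0$, the absolutely convergent series \eqref{eq:series} gives $m(g_i)=\sum_kq_kw_{k,i}$. The mass balance $m(g_{i-1})-m(g_i)=c_ih_i$, divided by $c_i$, therefore becomes
\begin{equation}\label{eq:key}
h_i=\sum_{k\geq1}q_kF(d_{k,i},\lambda_kh_i).
\end{equation}

We now average \eqref{eq:key} over $i$. The mean of $d_{k,1},\dots,d_{k,N}$ is $\bar d_k:=-N^{-1}\log w_{k,N}$. It satisfies $\bar d_k<\lambda_kh$ and, by \eqref{eq:order}, $\bar d_k\geq\bar d_1\geq0$. Jensen's inequality and Lemma~\ref{lem:F}$\alpha$ yield
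\[
h\geq\sum_{k\geq1}q_kF(\bar d_k,\lambda_kh)\geq\sum_{k\geq1}q_kF(\bar d_1,\lambda_kh).
\]
Comparing with \eqref{eq:main}, we get $\bar d_1\leq h\alpha_*(h)$. Hence
\[
m(g_N)\geq q_1w_{1,N}=q_1e^{-N\bar d_1}\geq q_1e^{-T\alpha_*(h)},
\]
and $q_1=2/\pi^2$.\qed
\end{pf}

\begin{cor}\label{cor:rate}
Let $h>0$. Every nonnegative trajectory with $x_0\neq0$ that is driven by a held input of frequency $\nu\leq1/h$ has decay rate at most $\alpha_*(h)$.
\end{cor}
\begin{pf}
We have $|\psi_j|\leq(2j-1)\psi_1$, $\psi_1\geq\phi$ and
\[
e^{-\mu_1}-\sum_{j\geq2}(2j-1)^2e^{-\mu_j}>\frac1{12}.
\]
So \eqref{eq:max} gives $x(\cdot,1)\geq\frac16\langle x_0,\psi_1\rangle\phi$. For $T>1$, at most $N(T)$ hold intervals meet $(1,T)$. Theorem~\ref{thm:bound}$\alpha$ on $[1,T]$ and the monotonicity of $\alpha_*$ give
\[
\|x(T)\|\geq\frac{\langle x_0,\psi_1\rangle}{3\pi^2}\exp\Big(-(T-1)\,\alpha_*\Big(\frac{T-1}{N(T)}\Big)\Big).
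\]
Let $T\to\infty$ along a sequence on which $N(T)/T\to\nu$. The claim follows because $\alpha_*$ is continuous and decreasing.\qed
\end{pf}

\section{A positive sampled state observer}\label{sec:observer}
The bound of Corollary~\ref{cor:rate} allows full knowledge of the state. We will attain it using only the samples $y(ih)$, $i\geq1$. Fix $h>0$ and define the gain
\[
\gamma_h(z):=r_h(1-z)=p_h(z,1)/p_h(1,1).
\]
The cosine series of $p_h$ shows that $0<\gamma_h\leq1$. The estimate $\tilde x$ starts from $\tilde x_0=0$. Between samples, it obeys \eqref{eq:pde} with the same input as the plant. At each time $ih$, $i\geq1$, it is corrected by
\begin{equation}\label{eq:observer}
\begin{aligned}
\eta_i&:=y(ih)-\tilde x(1,ih^-),\\
\tilde x(ih)&:=\tilde x(ih^-)+\eta_i\gamma_h .
\end{aligned}
\end{equation}

The analysis relies on the boundary flux of $R_tg$, namely
\[
f_g(t):=(R_tg)'(0)=2\sum_{j\geq1}\sqrt{\mu_j}\,\langle g,\psi_j\rangle e^{-\mu_jt}.
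\]
It is $O(t^{-3/4})$ near zero by the Cauchy--Schwarz inequality, and it is nonnegative when $g\geq0$. Since $R_tg$ solves \eqref{eq:pde} with input $-f_g$, Duhamel's formula gives
\begin{equation}\label{eq:passage}
P_tg=R_tg+\int_0^tf_g(\tau)\,p_{t-\tau}(\cdot,0)\,\mathrm d\tau .
\end{equation}

\begin{prop}\label{prop:observer}
For every $x_0\geq0$, every held input, and all $t\geq0$ and $i\geq1$, we have $\tilde x(t)\leq x(t)$ and
\begin{align*}
\|x(t)-\tilde x(t)\|&\leq e^{-\mu_1h\lfloor t/h\rfloor}\|x_0\|,\\
0\leq\eta_i&\leq\|p_h(1,\cdot)\|\,e^{-\mu_1h(i-1)}\|x_0\|.
\end{align*}
\end{prop}
\begin{pf}
Consider the difference $x-\tilde x$, reflected by $z\mapsto1-z$. Between samples it evolves by the positive contractions $P_t$. From one correction to the next it is mapped by
\[
Q_hg:=P_hg-(P_hg)(0)\,r_h ,
\]
and the corresponding $\eta_i$ equals $(P_hg)(0)$. Let $g\geq0$. Then $Q_hg\geq0$ by \eqref{eq:KM}. By \eqref{eq:passage} and Lemma~\ref{lem:positive},
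\[
Q_hg-R_hg=\int_0^h\!f_g(\tau)p_{h-\tau}(0,0)(r_{h-\tau}-r_h)\,\mathrm d\tau\leq0 .
\]
Hence $\|Q_hg\|\leq e^{-\mu_1h}\|g\|$, and all claims follow by induction.\qed
\end{pf}

Thus the estimation error decays at rate at least $\pi^2/4$ for every period. The loss of margin comes entirely from holding the input.

\section{Observer-based positive stabilization}\label{sec:feedback}
It is natural to apply the zeroing input to the estimate. However, the correction $\gamma_h$ is not in $\mathcal K$, so Lemma~\ref{lem:concave} does not guarantee nonnegativity between samples. The next lemma shows that it suffices to let each correction diffuse for a short time before acting on it.

\begin{lem}\label{lem:wait}
Let $\tau_0\geq1/4$ and $h>0$. The trajectory that starts from $p_{\tau_0}(\cdot,1)$ and is driven by zeroing inputs with period $h$ is nonnegative at all times.
\end{lem}
\begin{pf}
Let $\mathcal C$ be the set of all $g\geq0$ such that $f_g$ is nonincreasing on $(0,\infty)$. We first show that one zeroing step from $g\in\mathcal C$ is nonnegative and ends in $\mathcal C$.

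Extend $S$ by zero to negative arguments. Inserting $f_g(\tau)=\int_\tau^\infty|f_g'(\theta)|\,\mathrm d\theta$ into \eqref{eq:passage} at $z=0$ gives
\[
\frac{(P_tg)(0)}{S(t)}=\int_0^\infty|f_g'(\theta)|\,\frac{S(t)-S(t-\theta)}{S(t)}\,\mathrm d\theta .
\]
The fraction in the integrand equals $1$ for $t\leq\theta$. It is nonincreasing for $t\geq\theta$, because $S$ is increasing and concave on $[0,\infty)$. So the left-hand side is nonincreasing in $t$. Its value at $t=h$ is $c$, and therefore $x(0,t)\geq0$ on $(0,h]$. By \eqref{eq:max}, $x\geq0$ on $[0,h]$. Furthermore,
\[
\tfrac{\mathrm d}{\mathrm dt}\langle x,\psi_j\rangle=-\mu_j\langle x,\psi_j\rangle+\sqrt{\mu_j}\,x(0,t),
\]
which gives
\begin{align*}
f_{Z_hg}(t)={}&f_g(t+h)\\
&+2\int_0^hx(0,\tau)\sum_{j\geq1}\mu_je^{-\mu_j(t+h-\tau)}\,\mathrm d\tau .
\end{align*}
Both terms are nonincreasing in $t$, so $Z_hg\in\mathcal C$.

It remains to check that $g:=p_{\tau_0}(\cdot,1)$ lies in $\mathcal C$. Since $\lambda_k=4k^2\mu_1$, its cosine series yields
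\[
\mu_1g(0)-g''\geq\mu_1\Big(1-\sum_{k\geq1}(2+8k^2)e^{-\lambda_k/4}\Big)>0,
\]
the sum being less than $0.86$. As $g'(1)=0$, integration by parts gives $\mu_j\langle g,\psi_j\rangle=\sqrt{\mu_j}\,g(0)-\langle g'',\psi_j\rangle$. Moreover, $f_{g''}\leq\mu_1g(0)f_{\mathbf 1}$ and $f_{\mathbf 1}(t)=2\sum_je^{-\mu_jt}$. Hence
\begin{align*}
-f_g'(t)&=2g(0)\sum_{j\geq1}\mu_je^{-\mu_jt}-f_{g''}(t)\\
&\geq2g(0)\sum_{j\geq1}(\mu_j-\mu_1)e^{-\mu_jt}\geq0,
\end{align*}
as required.\qed
\end{pf}

Set $J:=\lfloor1/(4h)\rfloor$ and $\eta_i:=0$ for $i\leq0$. The feedback applies the zeroing input to the estimate with its last $J$ corrections left out. That is, for $t\in[ih,(i+1)h)$,
\begin{equation}\label{eq:feedback}
\begin{aligned}
u(t)&=-\frac{(P_h\hat x_i)(0)}{S(h)},\\
\hat x_i&:=\tilde x(ih)-\sum_{j=0}^{J-1}\eta_{i-j}P_{jh}\gamma_h .
\end{aligned}
\end{equation}
The sum is empty when $h>1/4$.

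\begin{thm}\label{thm:feedback}
For every $h>0$, there is a constant $C_h$ with the following property. For all $x_0\geq0$ and $t\geq0$, the closed-loop system \eqref{eq:pde}, \eqref{eq:observer}, \eqref{eq:feedback} with $\tilde x_0=0$ satisfies $0\leq\tilde x(t)\leq x(t)$, $u(t)\leq0$ and
\[
\|x(t)\|\leq C_h\,e^{-\alpha_*(h)t}\|x_0\| .
\]
\end{thm}
\begin{pf}
Let $X$ be the trajectory that starts from $\gamma_h$, has zero input on $[0,Jh)$, and is driven by zeroing inputs with period $h$ afterwards. The state $X(Jh)$ is a positive multiple of $p_{(J+1)h}(\cdot,1)$, and $(J+1)h>1/4$. By Lemma~\ref{lem:wait}, $X$ is nonnegative, and so its input is nonpositive. In particular, $X(ih+\tau)\leq P_\tau X(ih)$ for $\tau\geq0$. Since $\gamma_h\leq1$, Lemmas~\ref{lem:positive} and \ref{lem:decay} give
\begin{equation}\label{eq:X}
0\leq X(t)\leq2\rho^{\lfloor t/h\rfloor-J},\qquad\rho=e^{-h\alpha_*(h)}.
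\end{equation}
We claim that
\begin{equation}\label{eq:super}
\tilde x(t)=\sum_{1\leq j\leq t/h}\eta_jX(t-jh).
\end{equation}
This holds at $t=0$. If it holds at $t=ih$, then $\hat x_i$ is the sum of the terms with $i-j\geq J$. So \eqref{eq:feedback} is the sum of the inputs of all the terms, and \eqref{eq:super} persists on $[ih,(i+1)h)$. The correction \eqref{eq:observer} then adds the next term. This proves the claim.

By Proposition~\ref{prop:observer}, $\eta_j\geq0$ and $\tilde x\leq x$, which gives the sign statements. Since $e^{-\mu_1h}<\rho$ by Lemma~\ref{lem:F}$\beta$, the same proposition bounds $\sum_j\eta_j\rho^{-j}$ by a constant times $\|x_0\|$. Together with \eqref{eq:X} and \eqref{eq:super}, this gives the required estimate for $\tilde x$. The estimate for $x-\tilde x$ is in Proposition~\ref{prop:observer}.\qed
\end{pf}

The problem of Section~\ref{sec:model} can now be solved.

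\begin{thm}\label{thm:U}
Fix $\alpha>0$ and a nonzero $x_0\geq0$. The $\mathbf U_\alpha$ problem \eqref{eq:U} is feasible if, and only if, $\alpha<\pi^2/4$. In that case its optimal value is $\nu_*(\alpha)=1/h_*$, where $h_*$ is the unique solution $h>0$ of \eqref{eq:main}. It is attained by the feedback \eqref{eq:observer}, \eqref{eq:feedback} with period $h_*$. Moreover,
\[
\nu_*(\alpha)\sim\Big(\frac{C_0}{\pi^2/4-\alpha}\Big)^{2/3}\quad\text{as }\alpha\nearrow\pi^2/4 .
\]
\end{thm}
\begin{pf}
If a feasible input has $\nu\leq1/h$, then $\alpha\leq\alpha_*(h)<\pi^2/4$ by Corollary~\ref{cor:rate}. Now let $\alpha<\pi^2/4$. By Lemma~\ref{lem:F} and Proposition~\ref{prop:asympt}, there is a unique $h_*$ with $\alpha_*(h_*)=\alpha$. Since $\alpha_*(h)<\alpha$ for $h>h_*$, every feasible input has $\nu\geq1/h_*$. Theorem~\ref{thm:feedback} attains this value, and Proposition~\ref{prop:asympt} gives the asymptotic formula.\qed
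\end{pf}

\begin{rem}
$\alpha$) The optimal frequency and the optimal controller do not depend on $x_0$. The controller only withdraws material, although the competing inputs may also inject it.\\
$\beta$) Theorem~\ref{thm:feedback} is consistent with the nonpositivity result of \cite[Section 5.1]{PW2026}, which concerns arbitrary nonnegative initial estimates.\\
$\gamma$) By Theorem~\ref{thm:bound} and Proposition~\ref{prop:asympt}, steering $\phi$ to a mass $O(e^{-\pi^2T/4})$ at a large time $T$, with a nonnegative state, requires at least a constant times $T^{5/3}$ updates. That many also suffice.\\
$\delta$) Equation \eqref{eq:main} gives $\alpha_*(0.1)\approx2.380$, $\alpha_*(0.5)\approx1.825$ and $\alpha_*(1)\approx1.386$, against $\pi^2/4\approx2.467$.
\end{rem}

\section{Comparison with the discretized system}\label{sec:discr}
For $n\geq2$, the finite difference model of \cite{Dehaye2016} and \cite{PW2026} is
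\begin{equation}\label{eq:discr}
\dot x=A^{(n)}x+b^{(n)}u .
\end{equation}
Here $A^{(n)}$ is $-(n-1)^2$ times the Laplacian matrix of the path with $n$ vertices, and $b^{(n)}=(n-1,0,\dots,0)^\top$. For $k=1,\dots,n-1$, set
\[
\lambda_k^{(n)}:=4(n-1)^2\sin^2\frac{k\pi}{2n},\quad
q_k^{(n)}:=\frac{2}{\lambda_k^{(n)}}\cos^2\frac{k\pi}{2n}.
\]
Let $\alpha_*^{(n)}(h)$ be the root in $(0,\lambda_1^{(n)})$ of
\[
\sum_{k=1}^{n-1}q_k^{(n)}F(\alpha h,\lambda_k^{(n)}h)=h .
\]
As in Lemma~\ref{lem:F}, it is unique, continuous and strictly decreasing in $h$. The discrete parabolic profile $\phi^{(n)}$ has first entry zero and increments $\phi^{(n)}_{j+1}-\phi^{(n)}_j=(n-j)/(n(n-1))$.

\begin{prop}\label{prop:discr}
Consider the nonnegative trajectories of \eqref{eq:discr} that start from $\phi^{(n)}$ and are driven by held inputs with $\nu\leq1/h$. Their largest decay rate is $\alpha_*^{(n)}(h)$, and it is attained with period $h$. For fixed $n$, there is $C^{(n)}>0$ such that
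\[
\alpha_*^{(n)}(h)=\alpha_*^{(n)}(0^+)-C^{(n)}h^2+O(h^4),\qquad h\to0 .
\]
\end{prop}
\begin{pf}
We drop the superscripts. Put $P_t:=e^{At}$ and $s_t:=\int_0^tP_\tau b\,\mathrm d\tau$, and replace evaluation at $z=0$ by taking the first entry. The matrix $P_t$ is symmetric with positive entries. Its $2\times2$ minors are nonnegative, because it is the transition matrix of a birth and death process \cite{Karlin1959a}. So the proof of Lemma~\ref{lem:positive} applies.

Lemma~\ref{lem:concave} takes the following form. Let $g\geq0$ have first entry zero, and suppose that $v:=c^-b-Ag\geq0$ for some real $c^-$. Under the zeroing input $-c$, we have $\dot x=P_t((c^--c)b-v)$, which replaces \eqref{eq:xt}. The same computation gives $c\leq c^-$, $x_1\geq0$ on $[0,h]$, and $cb-AZ_hg=Z_h^\top v\geq0$. The other entries of $x$ are nonnegative because they solve a positive system driven by $x_1$. For $g=\phi$, the hypothesis holds with $c^-=1$ and $v=\frac{n-1}n\mathbf 1$.

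The vector $\chi_k$ with entries $\cos(k\pi(j-\frac12)/n)$ is an eigenvector of $A$ for $-\lambda_k$. The coordinates
\[
m(g):=\frac{\mathbf 1^\top g}{n-1},\qquad w_k(g):=-\lambda_k\frac{\chi_k^\top g}{\chi_k^\top b}
\]
obey \eqref{eq:modal}, and $w_k(\phi)=1$. The first entry of $g$ equals $\frac{n-1}n(m(g)-\sum_kq_kw_k(g))$. These are all the facts used in the proof of Theorem~\ref{thm:bound}$\alpha$. That proof therefore gives $m(x(T))\geq q_1e^{-T\alpha_*(T/N(T))}$, and hence the upper bound on the decay rate.

Periodic zeroing inputs keep the state nonnegative. To find their decay rate, note that the first entry of $(P_h-\sigma I)^{-1}s_h$ vanishes exactly when
\[
\frac h{1-\sigma}+\sum_{k=1}^{n-1}q_k\frac{1-e^{-\lambda_kh}}{e^{-\lambda_kh}-\sigma}=0 .
\]
In that case, this vector is an eigenvector of $Z_h$ for $\sigma$. The equation has one root between each pair of consecutive poles, and the largest root is $e^{-h\alpha_*(h)}$. Since $Z_h$ is singular, these $n-1$ roots and $0$ are all its eigenvalues. So the bound is attained.

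Finally, by \eqref{eq:hF}, $F(\alpha h,\lambda h)/h$ is analytic near $h=0$, with
\[
\frac{F(\alpha h,\lambda h)}h=\frac{\alpha\lambda}{\lambda-\alpha}\Big(1+\frac{\alpha\lambda h^2}{12}+O(h^4)\Big).
\]
The sum over $k$ is finite, so the implicit function theorem gives the expansion.\qed
\end{pf}

The order $h^2$ is in line with the known expansions of the zeros of finite-dimensional sampled systems \cite{Hagiwara1996}. In view of Proposition~\ref{prop:asympt}, a model of fixed order underestimates the loss of margin by an unbounded factor as $h\to0$.

\section{Conclusion}\label{sec:conclusion}
For the pure diffusion system with a zero-order hold, the best margin compatible with a nonnegative state has been determined at every average update frequency. Periodic updates are optimal, and an explicit observer-based feedback reaches the optimum from samples taken at the insulated end. The threshold $\pi^2D_a/(4L^2)$ of \cite{PW2026} can be approached only with a frequency that grows like the inverse $2/3$ power of the remaining gap.

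The optimal controller is infinite-dimensional and relies on an exact model. Its finite-dimensional approximation and its robustness are not addressed here. It would also be of interest to know whether periodic updates remain optimal for higher-order holds and for convection-diffusion-reaction systems.

\appendix
\section{Proof of Proposition \ref{prop:asympt}}
Write $\alpha=\alpha_*(h)\in(0,\pi^2/4)$ and $d=\alpha h$. Dividing \eqref{eq:main} by $e^d-1$ gives
\begin{equation}\label{eq:A1}
\frac h{e^d-1}=\frac13+(1-e^{-d})\sum_{k\geq1}\frac{q_k}{e^{(\lambda_k-\alpha)h}-1}.
\end{equation}
As $h\to\infty$, the last term is $O(e^{-3\pi^2h/4})$. This proves the second expansion.

For $h\to0$, use the classical formula
\[
G(b):=\frac1{e^b-1}-\frac1b+\frac12=\sum_{j\geq1}\frac{2b}{b^2+4\pi^2j^2},
\]
and set $\Sigma:=\sum_kq_kG((\lambda_k-\alpha)h)$. By \eqref{eq:cot},
\[
\alpha^2\sum_{k\geq1}\frac{q_k}{\lambda_k-\alpha}=1-\omega(\alpha)-\frac\alpha3 .
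\]
Multiplying \eqref{eq:A1} by $\alpha d/(1-e^{-d})$ and rearranging, we obtain
\begin{align*}
\omega(\alpha)={}&\alpha^2h\Sigma+\Big[1-\frac{d^2}{4\sinh^2(d/2)}\Big]\\
&+\frac\alpha3\Big[\frac d{1-e^{-d}}-1-\frac d2\Big].
\end{align*}
Both brackets are $O(h^2)$. The series for $G$ shows that $|G'|\leq1/12$, so
\[
\Sigma=2h\sum_{k\geq1}H(k\pi\sqrt h)+O(h),\qquad H(\theta):=\frac{G(\theta^2)}{\theta^2}.
\]
The function $H$ is decreasing and bounded by $1/12$. Hence the last sum differs from $(\pi\sqrt h)^{-1}\int_0^\infty H$ by at most $1/12$. Moreover,
\[
\int_0^\infty H=\sum_{j\geq1}\int_0^\infty\frac{2\,\mathrm d\theta}{\theta^4+4\pi^2j^2}=\frac{\zeta(3/2)}{4\sqrt\pi}.
\]
Therefore
\[
\omega(\alpha)=\frac{\alpha^2\zeta(3/2)}{2\pi^{3/2}}\,h^{3/2}+O(h^2).
\]
The function $\omega$ is strictly decreasing on $(0,\pi^2/4]$, with $\omega(\pi^2/4)=0$ and $\omega'(\pi^2/4)=-1/2$. It follows that $\pi^2/4-\alpha=O(h^{3/2})$. Substituting this back gives
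\[
\frac{\pi^2}4-\alpha=\frac{\pi^4}{16}\,\frac{\zeta(3/2)}{\pi^{3/2}}\,h^{3/2}+O(h^2),
\]
which is the first expansion.\qed

\end{document}
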